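\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\labelindent\relax
\usepackage{enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathcal{V}}

\title{\LARGE \bf The Exact Trade-off Between Width and Computation for Black-box Interval Observers in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how tight an interval observer can be when it knows the model only through $N$ evaluations per sample. We consider discrete-time systems of dimension $n$ with invertible $L$-Lipschitz dynamics, $L>1$, whose backward distinguishability map is globally bi-Lipschitz in the $\infty$-norm with constants $c_o$ and $\kappa c_o$. Let the measurement noise be bounded by $\delta$, and let $nq^n\ll N\ll(q+1)^n$ for an integer $q\geq1$. As $n\to\infty$ with the other constants fixed, the best worst-case asymptotic half-width tends to $\frac{2q}{2q+1-\kappa}\frac{\delta}{c_o}$ if $\kappa<2q+1$, and to infinity otherwise. An explicit Kazantzis-Kravaris/Luenberger (KKL) interval observer attains the finite values without inverting its transformation. The lower bound covers randomized estimators with unlimited memory. It uses unbounded trajectories, and a version for the total number of evaluations holds with periodic trajectories and one output. We also show that, unless $\mathrm{NP}=\mathrm{RP}$, explicitly given systems with globally Lipschitz injective quadratic outputs admit no general polynomial-time observer.
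\end{abstract}

\section{Introduction}
Interval observers, introduced in \cite{gouze}, return an upper and a lower bound on the state at every time (see \cite{survey} for an overview). Their usefulness in monitoring depends on the distance between these bounds and on whether the bounds can be computed between two samples. For nonlinear systems these requirements compete.

Existing methods balance them in different ways. Some optimize the gain of a fixed architecture built on mixed-monotone decompositions \cite{khajenejad}. Others subdivide boxes \cite{jaulin}, which reduces conservatism at a cost that can be exponential in the dimension. The recent observer in \cite{divide} caps the number of boxes, and the effect of the cap on the width is measured on benchmarks; see also the comparison in \cite{comparison}. These works describe particular algorithms. They do not say how much of the conservatism is unavoidable.

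The Kazantzis-Kravaris/Luenberger (KKL) approach \cite{andrieu,brivadis,tran} gives a setting in which this question can be posed for general systems. Dinh and Tran \cite{dinhtran} showed that, for invertible Lipschitz models, Lipschitz backward distinguishability suffices for an interval observer to exist, whatever the structure of the model. Their bounds involve a left inverse $T^*$ of the KKL transformation and its Lipschitz constant. This inverse comes from an extension theorem and is evaluated in their example by numerical optimization. Later works certify learned inverses \cite{berin} or bound from above the size of a network representing one \cite{recurrent}.

In this paper, we find the smallest width that a structure-free design can guarantee with a given amount of computation. We assume that the distinguishability map is bi-Lipschitz on all of $\RR^n$ in the $\infty$-norm, with condition number $\kappa$, and we count evaluations of the model. For an integer $q\geq1$, let
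\begin{equation}\label{eq:G}
G_q=\begin{cases}\dfrac{2q}{2q+1-\kappa}&\text{if }\kappa<2q+1,\\+\infty&\text{otherwise.}\end{cases}
\end{equation}
The results are as follows.
\begin{enumerate}[leftmargin=*]
\item With $b^n$ evaluations per sample, $b>1$ not an integer, the optimal worst-case noise gain tends to $G_{\lfloor b\rfloor}$ as $n\to\infty$ (Theorem \ref{th:main}). It is thus a staircase function of $b$. With a superlinear polynomial budget, the limit is $2/(3-\kappa)$ for $\kappa<3$ and infinite for $\kappa\geq3$. The class allows expanding dynamics and any number of outputs.
\item The same values govern the total number of evaluations for periodic linear dynamics with one output (Theorem \ref{th:periodic}). Under the randomized strong exponential time hypothesis, the exponent of this lower bound persists when the model is given as a program (Corollary \ref{cor:seth}).
\item Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm estimates the state of every system with linear dynamics and a globally Lipschitz injective quadratic output (Theorem \ref{th:quad}). For such systems, polynomial-size decoders would factor products of two primes, even though the KKL transformation is explicit.
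\end{enumerate}

The closest results we know concern static reconstruction. Moran and Nesterova \cite{moran} study the optimal error in locating a point from distance queries with multiplicative and additive errors. Our correction step uses residuals as queries of this kind. For approximate linear queries, \cite{filmus} separates subexponential from superexponential budgets. In these games an adversary perturbs scalar answers, whereas our estimators receive exact values of a fixed model. A globally convergent reconstruction algorithm under Lipschitz stability is given in \cite{alberti}, and phase retrieval is shown in \cite{fickus} to be NP-hard for measurements that are only almost injective.

Several of our tools are borrowed. Removing slices of a box is a standard device in interval constraint solving \cite{lhomme}. Hiding bumps from an algorithm is the classical method of information-based complexity \cite{nemirovski,traub}. The lifting in Section \ref{sec:quad} is that of \cite{lovasz}. The number $3$ is also a known barrier for nearest-neighbor search in the $\infty$-norm \cite{indyk}.

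\textit{Notations:} Vector inequalities are component-wise, $\|\cdot\|$ is the $\infty$-norm, and $K(c,r)=\{x:\|x-c\|\leq r\}$. We write $t_+=\max\{t,0\}$, $e_i$ for the $i^{\rm th}$ basis vector, and $f^{-j}$ for the $j^{\rm th}$ iterate of $f^{-1}$. The support of a function means the set where it is nonzero. The randomized strong exponential time hypothesis (SETH, see \cite{seth}) states that for every $\varepsilon>0$ there is $k$ such that no bounded-error algorithm solves $k$-SAT in $\ell$ variables in time $O(2^{(1-\varepsilon)\ell})$.

The next result is used only for explicitly given models.
\begin{lemma}\cite{vv}\label{lem:vv}
A randomized polynomial-time procedure turns a Boolean circuit $C$ with $\ell$ inputs into a circuit $C'$ with the same inputs, accepting only strings accepted by $C$. If $C$ accepts some string, then $C'$ accepts exactly one with probability $\Omega(1/\ell)$. In particular, if the accepted string can be found in randomized polynomial time whenever it is unique, then $\mathrm{NP}=\mathrm{RP}$.
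\end{lemma}

\section{Main Results}
\subsection{Problem Statement}
Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k),\qquad y_k=h(x_k)+w_k,
\end{equation}
with $x_k\in\RR^n$ and $y_k\in\RR^{n_y}$. The noise satisfies $\|w_k\|\leq\delta$ for a known $\delta\geq0$, and $x_0$ lies in a known cube $K(c_0,r_0)$.

\begin{assumption}\label{ass}
For a known integer $m\geq1$ and known constants $L\geq1$, $\kappa\geq1$ and $c_o>0$:
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $f$ is an $L$-Lipschitz bijection of $\RR^n$;
\item The backward distinguishability map $\OO=(h\circ f^{-1},\ldots,h\circ f^{-m})$ satisfies, for all $x,x'\in\RR^n$,
\begin{equation}\label{eq:bilip}
c_o\|x-x'\|\leq\|\OO(x)-\OO(x')\|\leq\kappa c_o\|x-x'\|.
\end{equation}
\end{enumerate}
\end{assumption}

The left inequality is the Lipschitz backward distinguishability of \cite{dinhtran}, required here on the whole space. The right one holds for some $\kappa$ under the Lipschitz conditions on $f^{-1}$ and $h$ imposed there. For fixed $(m,L,\kappa)$, let $\Sigma_n$ be the class of all such systems of dimension $n$, with any $n_y$ and $c_o$.

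\begin{definition}\label{def}
An \textit{evaluation} returns the exact value of $f$, $f^{-1}$ or $h$ at a chosen point. An \textit{estimator with budget $N$} knows the dimensions, the constants above and the initial cube. It computes $\hat x_k$ from $y_0,\ldots,y_{k-1}$ and at most $N_0+Nk$ adaptively chosen evaluations in total. The offline allowance $N_0$ is any finite number depending only on the known data. Memory and all other operations are free.

An \textit{interval observer} is a deterministic estimator that returns bounds $x_k^-\leq x_k\leq x_k^+$ for every system in $\Sigma_n$. It has \textit{gain} $\Gamma$ if
\begin{equation}
\limsup_{k\to\infty}\tfrac12\|x_k^+-x_k^-\|\leq\Gamma\delta/c_o
\end{equation}
for all systems in $\Sigma_n$, all $\delta\geq0$, all initial cubes and all admissible trajectories. The infimum of the gains achievable with budget $N$ is denoted by $\Gamma_n(N)$, with $\inf\emptyset=+\infty$.
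\end{definition}

A finite gain implies that the width tends to zero when $\delta=0$. The case $f=h=\mathrm{id}$ shows that $\Gamma_n(N)\geq1$. Our objective is to find $\Gamma_n(N)$ for large $n$.

\subsection{Recovering Bounds Without an Inverse}
We take $T=\OO$ as the KKL transformation. It satisfies $T(f(x))=AT(x)+Bh(x)$, where $A$ shifts the $m$ blocks down by one and $B$ inserts its argument in the first block. The matrix $A$ is nilpotent and non-negative. The filter
\begin{equation}\label{eq:filter}
z_{k+1}=Az_k+By_k
\end{equation}
gives $z_k=(y_{k-1},\ldots,y_{k-m})$, and so $\|z_k-T(x_k)\|\leq\delta$, for all $k\geq m$.

Suppose that $x\in K(c,r)$ and $\|z-T(x)\|\leq\delta$. To shrink the cube, we evaluate $T$ on grids placed outside it. Fix an integer $q\geq1$. For each $i$, let $\mathcal P_i$ consist of the points $p$ with
\begin{align*}
p_i&=c_i+(1+1/q)r,\\
p_j&\in\left\{c_j-r+(2l-1)r/q:\ l=1,\ldots,q\right\},\quad j\neq i.
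\end{align*}
A \textit{sweep} computes, for $i=1,\ldots,n$,
\begin{subequations}\label{eq:sweep}
\begin{align}
\rho_i&=\min_{p\in\mathcal P_i}\|T(p)-z\|,\\
d_i^-&=\max\left\{r/q,\ (\rho_i-\delta)/(\kappa c_o)\right\},\\
d_i^+&=\min\left\{(2+1/q)r,\ (\rho_i+\delta)/c_o\right\},\\
c_i'&=c_i+(1+1/q)r-(d_i^++d_i^-)/2,
\end{align}
\end{subequations}
and sets $r'=\max_i(d_i^+-d_i^-)/2$. It uses at most $2mnq^{n-1}$ evaluations.

\begin{lemma}\label{lem:sweep}
Under Assumption \ref{ass}, $x\in K(c',r')$ and
\begin{equation}
r'\leq\theta r+\frac{\delta}{\kappa c_o},\qquad\theta=\Big(1-\frac1\kappa\Big)\Big(1+\frac1{2q}\Big).
\end{equation}
If $\kappa<2q+1$, then $1-\theta=1/(\kappa G_q)>0$.
\end{lemma}
\begin{proof}
Let $d=c_i+(1+1/q)r-x_i$, so that $r/q\leq d\leq(2+1/q)r$. Every $p\in\mathcal P_i$ has $p_i-x_i=d$. Some $p\in\mathcal P_i$ also has $|p_j-x_j|\leq r/q\leq d$ for all $j\neq i$. Hence $\min_{p\in\mathcal P_i}\|p-x\|=d$, and \eqref{eq:bilip} gives
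\[
c_od-\delta\leq\rho_i\leq\kappa c_od+\delta.
\]
Thus $d_i^-\leq d\leq d_i^+$, which implies $|x_i-c_i'|\leq r'$. Next, $\rho_i\geq c_od_i^+-\delta$ yields $d_i^-\geq d_i^+/\kappa-2\delta/(\kappa c_o)$. Therefore
\[
d_i^+-d_i^-\leq(1-1/\kappa)(2+1/q)r+2\delta/(\kappa c_o).
\]
Finally, $1-\theta=(2q+1-\kappa)/(2q\kappa)$.
\end{proof}

\subsection{Interval Observer Design and Its Optimality}
Choose $q$ with $\kappa<2q+1$ and an integer $\nu\geq1$ with $L\theta^\nu<1$. At each time $k\geq1$, the observer proceeds as follows:
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item Update \eqref{eq:filter} and form the cube $K(f(c_{k-1}),Lr_{k-1})$;
\item If $k\geq m$, apply $\nu$ successive sweeps with $z=z_k$;
\item Call the result $K(c_k,r_k)$ and return $x_{k,i}^\pm=c_{k,i}\pm r_k$.
\end{enumerate}

\begin{theorem}\label{th:main}
Fix integers $m,q\geq1$ and reals $L>1$, $\kappa\geq1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
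\item If $\kappa<2q+1$ and $L\theta^\nu<1$, then for every $n$, (S1)--(S3) is an interval observer for $\Sigma_n$ with budget $1+2m\nu nq^{n-1}$ and gain
\begin{equation}\label{eq:gain}
G_q\,\frac{1-\theta^\nu}{1-L\theta^\nu}.
\end{equation}
\item Let $0\leq\Gamma<G_q$ and $N_n/(q+1)^n\to0$. There is a sequence $\varepsilon_n\to0$ such that, for every randomized estimator with budget $N_n$, some system in $\Sigma_n$ with $c_o=\delta=1$ has an admissible trajectory on which
\[
\limsup_{k\to\infty}\|\hat x_k-x_k\|>\Gamma
\]
with probability at least $1-\varepsilon_n$.
\item If $N_n/(nq^n)\to\infty$ and $N_n/(q+1)^n\to0$, then
\begin{equation}
\lim_{n\to\infty}\Gamma_n(N_n)=G_q.
\end{equation}
\end{enumerate}
\end{theorem}

The lower bounds hide the state at a point of the grid
\[
\VV=\{0\}\times\{-1+2l/q:\ l=0,\ldots,q\}^{n-1},
\]
which has $P=(q+1)^{n-1}$ elements. Near that point, the output map is raised so that the measurements do not reveal which point was chosen. The next lemma shows that this is compatible with \eqref{eq:bilip} up to the same radius at which the estimate of Lemma \ref{lem:sweep} stops contracting.

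\begin{lemma}\label{lem:tent}
Let $r>0$ and $\delta'\geq0$ satisfy
\begin{equation}\label{eq:adm}
(2q+1-\kappa)r\leq2q\delta'.
\end{equation}
For $a\in\RR^n$, $0<s\leq r$ and $|t|\leq s$, define
\[
\beta_{a,s}(x)=\Big(1-\frac qs\|x-a\|\Big)_+,\quad u(t,s)=(s-2\delta'-t)_+.
\]
The following properties hold:
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item $t+u(t,s)$ is within $\delta'$ of $s-\delta'$;
\item Any sum of functions $u(t,s)\beta_{a,s}$ with pairwise disjoint supports is $(\kappa-1)$-Lipschitz;
\item If $\alpha\alpha'\geq0$, then $\max\{|d+\alpha|,|-d+\alpha'|\}\geq|d|$ for all $d\in\RR$;
\item For any $x\in\RR^n$, at most $q^{n-1}$ points $v\in\VV$ satisfy $\|x-rv\|<r$.
\end{enumerate}
\end{lemma}
\begin{proof}
First, $t+u(t,s)=\max\{t,s-2\delta'\}\in[s-2\delta',s]$. Second, $u(t,s)\leq2(s-\delta')_+$, so each summand has Lipschitz constant at most $2q(1-\delta'/r)_+$, which is at most $\kappa-1$ by \eqref{eq:adm}. The summands are non-negative with disjoint supports, so their sum equals their supremum and obeys the same bound. Third, $\alpha$ and $\alpha'$ are both non-negative or both non-positive, and one of $d,-d$ shares this sign. Last, an open interval of length $2$ cannot contain both $-1$ and $1$, so at most $q$ values remain for each of $v_2,\ldots,v_n$.
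\end{proof}

We now prove Theorem \ref{th:main}.

\begin{proof}
By (A1), Lemma \ref{lem:sweep} and induction, $x_k\in K(c_k,r_k)$ for all $k$. For $k\geq m$,
\begin{equation}\label{eq:rec}
r_k\leq L\theta^\nu r_{k-1}+(1-\theta^\nu)G_q\delta/c_o.
\end{equation}
This proves (a). In (c), the budget allows $\nu\to\infty$, so $\limsup_n\Gamma_n(N_n)\leq G_q$. Applying (b) to the midpoint of an interval observer gives $\liminf_n\Gamma_n(N_n)\geq G_q$. It remains to prove (b), where we may assume $N=N_n\geq1$ and $n\geq2$.

\textit{Step 1: the systems.} Choose $\delta'\in(0,1)$ and $r$ with $\Gamma<r<G_q\delta'$, so that \eqref{eq:adm} holds. Choose an integer $\tau\geq1$ so large that $\lambda=L^{-\tau}$ and $\eta=\lambda/(1-\lambda)$ satisfy
\begin{equation}\label{eq:tau}
\lambda\leq\frac1{4q},\qquad\kappa\eta r\leq1-\delta',\qquad(1-\eta)r>\Gamma.
\end{equation}
These choices do not depend on $n$. For a sequence $v^1,v^2,\ldots$ in $\VV$, set
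\[
f(x)=Lx+(L+7)re_1,\quad x_0=r\sum_{i\geq1}\lambda^iv^i\in K(0,r).
\]
Then $x_k=L^kx_0+\mu_ke_1$ with $\mu_k=(L+7)r\frac{L^k-1}{L-1}$. For $k\geq1$ and $j=\lceil k/\tau\rceil$, let $s_k=rL^k\lambda^j\in(0,r]$ and
\[
\bar a_k=\mu_ke_1+rL^k\sum_{i<j}\lambda^iv^i,\qquad a_k=\bar a_k+s_kv^j.
\]
We have $\|x_k-a_k\|\leq\eta s_k\leq\eta r$. Put $\beta_k=\beta_{a_k,s_k}$, $u_{k,1}^\pm=0$, and $u_{k,i}^\pm=u(\pm s_kv_i^j,s_k)$ for $i\geq2$. The output map is $h=H\circ f$, where
\begin{equation}
H(x)=(x,-x)+\sum_{k\geq1}\beta_k(x)\,(u_k^+,u_k^-)\in\RR^{2n}.
\end{equation}

\textit{Step 2: Assumption \ref{ass} holds.} The support of $\beta_k$ lies in $K(x_k,2r)$. Take $p$ and $p'$ in the supports of $\beta_k$ and $\beta_{k'}$ with $k<k'$, and let $D=L^{k'}-L^k\geq L-1$. Then
\[
p_1'-p_1\geq Dr\frac{L+7}{L-1}-4r\geq Dr+4r,
\]
while $|p_i'-p_i|\leq Dr+4r$ for $i\geq2$. So the supports are disjoint, and $H$ is $\kappa$-Lipschitz by (P2). Moreover, $\|p-p'\|$ is attained in the first coordinate, which $H$ reproduces exactly. Hence $\|H(p)-H(p')\|\geq\|p-p'\|$ for such pairs.

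For any other pair $p,p'$, there is $k$ such that all $\beta_{k'}$ with $k'\neq k$ vanish at both points. The two entries of $H(p)-H(p')$ associated with coordinate $i$ are then
\[
\pm(p_i-p_i')+(\beta_k(p)-\beta_k(p'))u_{k,i}^\pm.
\]
As $u_{k,i}^\pm\geq0$, (P3) gives the same lower bound. Finally, $\OO=(H,H\circ f^{-1},\ldots,H\circ f^{-(m-1)})$ and $f^{-1}$ is a contraction. Thus \eqref{eq:bilip} holds with $c_o=1$.

\textit{Step 3: the measurements.} With $e'=(0,1,\ldots,1)$, let
\[
y_{k-1}=(\bar a_k,-\bar a_k)+(s_k-\delta')(e',e'),\qquad k\geq1.
\]
By (P1), $\|y_{k-1}-H(a_k)\|\leq\delta'$. Since $h(x_{k-1})=H(x_k)$, the noise has norm at most $\delta'+\kappa\eta r\leq1$. The measurements $y_0,\ldots,y_{j\tau-1}$ depend only on $v^1,\ldots,v^{j-1}$.

\textit{Step 4: the content of an evaluation.} The map $f$ does not depend on $(v^i)$, and evaluating $h$ amounts to evaluating $H$ at some point $p$. If $\beta_k(p)>0$, then $|p_1-\mu_k|<r$, which determines $k$. With $j=\lceil k/\tau\rceil$, we also need
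\begin{equation}\label{eq:word}
\Big\|\frac{p-\mu_ke_1}{rL^k}-\sum_{i\leq j}\lambda^iv^i\Big\|<\frac{\lambda^j}q.
\end{equation}
Distinct words in $\VV^j$ give sums at least $2\lambda^j/q$ apart. This is clear if they differ only in the last letter. If they first differ at $i<j$, the distance is at least $\lambda^i(2/q-2\eta)\geq2\lambda^{i+1}/q$, because $(1-\lambda)^2\geq q\lambda$.

So at most one word satisfies \eqref{eq:word}; call it the word of $p$. It depends on $p$ alone. If it is a prefix of $(v^i)$, then $H(p)$ is determined by that prefix. In all other cases, $H(p)=(p,-p)$.

\textit{Step 5: counting.} Draw the $v^i$ independently and uniformly from $\VV$. Call an evaluation a \textit{$j$-guess} if its word has length at least $j$ and begins with $v^1,\ldots,v^{j-1}$. It is \textit{wrong} if its $j^{\rm th}$ letter differs from $v^j$. Let $M_j$ count the wrong $j$-guesses made before $\hat x_{j\tau}$ is returned. An evaluation is a wrong $j$-guess for at most one $j$, so $\sum_{j\leq J}M_j\leq N_0+N\tau J$ for all $J$. Hence
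\begin{equation}\label{eq:avg}
\liminf_{j\to\infty}\mathbb E M_j\leq N\tau.
\end{equation}

Fix $j$, the random choices of the estimator, and $v^1,\ldots,v^{j-1}$. Consider the reference run, up to time $j\tau$, in which every $j$-guess $p$ is answered by $(p,-p)$. By Steps 3 and 4, this run does not depend on $v^j$. The true run coincides with it until the first $j$-guess that is not wrong.

Let $R\geq1$ be an integer. Recall that $a_{j\tau}=\bar a_{j\tau}+rv^j$. By (P4), all but at most $R+q^{n-1}$ values of $v^j$ have both of the following properties: the first $R$ $j$-guesses of the reference run (or all of them, if there are fewer) are wrong, and its estimate is at distance at least $r$ from $a_{j\tau}$. For such a value, either $M_j\geq R$, or the two runs coincide and the error is at least $(1-\eta)r$. Consequently, the event $S_j=\{\|\hat x_{j\tau}-x_{j\tau}\|<(1-\eta)r\}$ satisfies
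\[
\mathbb P(S_j)\leq\frac{R+q^{n-1}}P+\frac{\mathbb EM_j}R.
\]
Taking $R=\lceil\sqrt{N\tau P}\rceil$ and using \eqref{eq:avg},
\[
\liminf_{j\to\infty}\mathbb P(S_j)\leq\varepsilon_n:=2\sqrt{\frac{N\tau}P}+\frac{1+q^{n-1}}P,
\]
and $\varepsilon_n\to0$. By Fatou's lemma, the probability that $S_j$ holds for all large $j$ is at most $\varepsilon_n$. By Fubini's theorem, the same bound holds for some fixed sequence $(v^i)$. Since $(1-\eta)r>\Gamma$, this proves (b).
\end{proof}

\begin{remark}
Part (b) remains true for $C^\infty$ systems, even if an evaluation also returns all derivatives. If $\kappa=1$, then $r<\delta'$ and $H$ is linear. Otherwise $r<G_q\delta'$ leaves a strict margin in (P2). Each $\beta_k$ can then be replaced by a smooth non-negative function equal to $1$ at $a_k$, vanishing outside a compact subset of the same open cube, and with a slightly larger Lipschitz constant. The rest of the proof is unchanged.
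\end{remark}

\subsection{Bounded Trajectories and Explicit Models}
The trajectories in the preceding proof are unbounded. Definition \ref{def} makes this necessary: on a known bounded set with $\delta>0$, an estimator could tabulate $T$ offline. For bounded trajectories, the relevant cost is the total number of evaluations.

When $\kappa<2q+1$, our observer satisfies $r_m\leq\theta^\nu L^mr_0+G_q\delta/c_o$ after $m+2m\nu nq^{n-1}$ evaluations. The next theorem shows that going below $G_q\delta/c_o$ takes at least $(q+1)^{n-1}-q^{n-1}$ of them when $m=2n$.

\begin{theorem}\label{th:periodic}
Let $n\geq2$, $q\geq1$, $\kappa\geq1$, $\delta\geq0$ and $r>0$ satisfy $(2q+1-\kappa)r\leq2q\delta$. There is a family of single-output systems satisfying Assumption \ref{ass} with $m=2n$ and $L=c_o=1$, sharing one periodic linear map $f$ and one initial cube of radius $r$, with the following property. For any time $k$ and any randomized estimator making at most $N_{\rm tot}$ evaluations by that time, some member has an admissible trajectory on which
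\begin{equation}\label{eq:tot}
\mathbb P\left(\|\hat x_k-x_k\|<r\right)\leq\frac{N_{\rm tot}+q^{n-1}}{(q+1)^{n-1}}.
\end{equation}
\end{theorem}
\begin{proof}
We use Lemma \ref{lem:tent} with $\delta'=\delta$. Let $f(x)=Fx$, where $F^{-1}x=(x_2,\ldots,x_n,-x_1)$. This is an isometry with $F^n=-I$. For $v\in\VV$ and $t$ modulo $2n$, put
\[
a_t=F^{-t}(7re_1+rv),\qquad\beta_t=\beta_{a_t,r}.
\]
Each $a_t$ has one entry of modulus $7r$, its \textit{marker}, whose position and sign determine $t$. Its other entries have modulus at most $r$. Set $u_t=0$ if the marker is in position $1$, and $u_t=u(a_{t,1},r)$ otherwise. Define
\begin{equation}\label{eq:hv}
h_v(x)=x_1+\sum_tu_t\beta_t(x).
\end{equation}
The supports belonging to distinct pairs $(v,t)$ are disjoint. Indeed, the centers are at least $6r$ apart if the values of $t$ differ, and at least $2r/q$ apart otherwise. By (P2), $h_v$ and hence $\OO$ are $\kappa$-Lipschitz.

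For $0\leq j<n$, two of the entries of $\OO(x)$ are
\[
x_{j+1}+\sum_tu_{t+j}\beta_t(x),\qquad-x_{j+1}+\sum_tu_{t+j+n}\beta_t(x).
\]
If $x$ and $x'$ together meet at most one support, (P3) gives $\|\OO(x)-\OO(x')\|\geq|x_{j+1}-x'_{j+1}|$ for every $j$.

Suppose now that $\beta_t(x)>0$ and $\beta_{t'}(x')>0$ with $t\neq t'$. The points differ by at least $4r$ at the marker positions of $a_t$ and $a_{t'}$, and by at most $4r$ elsewhere. By symmetry, assume that $\|x-x'\|$ is attained at the marker position $j+1$ of $a_t$. Then $u_{t+j}=u_{t+j+n}=0$. The two corresponding entries of $\OO(x)-\OO(x')$ are therefore $\pm(x_{j+1}-x'_{j+1})$ plus non-positive terms, and (P3) applies again. So \eqref{eq:bilip} holds with $c_o=1$.

Start from $x_0=a_0\in K(7re_1,r)$. When $n$ divides $k$, let $y_k=h_v(x_k)=(-1)^{k/n}7r$. Otherwise let $y_k=r-\delta$, which is admissible by (P1). These measurements do not depend on $v$.

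Fix the random choices of the estimator and run it with $h(x)=x_1$. Each evaluation lies in a support for at most one $v$. This is therefore also its run on $h_v$ for all but $N_{\rm tot}$ values of $v$. By (P4) applied to $F^{-k}\hat x_k-7re_1$, its estimate has error below $r$ for at most $q^{n-1}$ values of $v$. Averaging over $v$ and the random choices gives \eqref{eq:tot}.
\end{proof}

When $\kappa\geq3$, we may take $q=1$ and $\delta=0$. Then, even without noise, any guaranteed reduction of the initial radius costs at least $2^{n-1}-1$ evaluations. Under a standard hypothesis, reading the code of the model does not improve the exponent.

\begin{corollary}\label{cor:seth}
Fix $q$, $\kappa$ and rational $r,\delta$ as in Theorem \ref{th:periodic}. Suppose that each system of that theorem is specified by a program $\Pi$ evaluating $h$ at rational points in polynomial time. Under randomized SETH, no algorithm reading $\Pi$ and the measurements can always produce, with probability at least $2/3$, an estimate with error below $r$ in time $b^n|\Pi|^{O(1)}$ for a constant $b<q+1$.
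\end{corollary}
\begin{proof}
Let a circuit $C$ with $\ell$ inputs accept exactly one string. Take the least $n$ with $(q+1)^{n-1}\geq2^\ell$, and embed the strings in $\VV$ through their expansions in base $q+1$. Let $v$ represent the accepted string.

The map $h_v$ can be evaluated from $C$ alone. For each $t$, round $(F^tx-7re_1)/r$ to a nearest point of $\VV$ and test it with $C$. If a test succeeds, then $v$ is known and \eqref{eq:hv} applies. Otherwise $x$ is in no support and $h_v(x)=x_1$. The measurements are also known without $v$.

An estimate with error below $r$ leaves a product set of at most $q^{n-1}$ candidates, which can all be tested. We thus find $v$ in time $\max\{b,q\}^n|C|^{O(1)}\leq2^{(1-\varepsilon)\ell}|C|^{O(1)}$ for some $\varepsilon>0$. Combining this with Lemma \ref{lem:vv}, stopping each run at its time bound and checking its answer, decides circuit satisfiability within a polynomial factor of that time. This contradicts randomized SETH.
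\end{proof}

\subsection{Linear Dynamics With Quadratic Outputs}\label{sec:quad}
The example in \cite{dinhtran} has linear dynamics and a quadratic output. For such systems the KKL transformation is an explicit quadratic map. We show that recovering the state can nevertheless be hard.

Let $\mathcal Q$ be the class of noise-free systems
\[
x_{k+1}=x_k,\qquad y_k=Q(x_k),\qquad x_0\in[-1,1]^n,
\]
where $Q$ is a polynomial map of degree at most two, given by its integer coefficients, which is $6$-Lipschitz on $[-1,1]^n$ and satisfies
\begin{equation}\label{eq:Qinj}
\|Q(x)-Q(x')\|\geq\tfrac1{50}\|x-x'\|,\quad\forall x,x'\in\RR^n.
\end{equation}
The estimate $0$ always has error at most $1$.

\begin{theorem}\label{th:quad}
The following statements hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given $Q$ and the output, achieves error below $1$ with probability at least $2/3$ for all systems in $\mathcal Q$ and all $x_0\in\{-1,1\}^n$.
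\item There is an explicit sequence of systems in $\mathcal Q$ for which no polynomial-size Boolean circuits compute such an estimate from the output, unless products of two primes can be factored by polynomial-size circuits.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $C(\sigma,\omega)$ be a circuit of NAND gates that accepts at most one $\omega$ for each $\sigma$. Represent true and false by $1$ and $-1$. Introduce a sign variable $\xi_0$, one sign variable for each input, and two for each gate. For a gate with inputs $\xi_a,\xi_b$, output $\xi_c$ and auxiliary variable $\xi_d$, impose
\[
\xi_a+\xi_b+2\xi_c-\xi_d-\xi_0=0.
\]
Also impose $\xi_{\rm out}-\xi_0=0$. When $\xi_0=1$, the values $\xi_a+\xi_b=2,0,-2$ force $(\xi_c,\xi_d)=(-1,-1),(1,1),(1,-1)$, respectively. So the sign solutions with $\xi_0=1$ correspond bijectively to the accepted pairs. Each equation has the form $\varphi^\top\xi=0$, with $\varphi$ an integer vector and $\sum_i|\varphi_i|\leq6$.

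The state consists of the entries above the diagonal of a symmetric matrix $W$ with unit diagonal, indexed by the sign variables. The components of $Q(W)$ are
\begin{subequations}\label{eq:Q}
\begin{align}
&W_{ij}W_{jk}-W_{ik}&&\text{for all }i,j,k,\label{eq:Qa}\\
&\textstyle\sum_i\varphi_iW_{ij}&&\text{for all }\varphi\text{ and }j,\label{eq:Qb}\\
&W_{0i}&&\text{for all bits }i\text{ of }\sigma.\label{eq:Qc}
\end{align}
\end{subequations}
This map is computable from $C$ in polynomial time and is $6$-Lipschitz on the cube. Inequality \eqref{eq:Qinj} is proved in the Appendix.

If $\xi$ represents an accepted pair $(\sigma,\omega)$, then $W=\xi\xi^\top$ has output $(0,0,\sigma)$. An estimate with error below $1$ gives the signs $W_{0i}=\xi_i$, and hence $\omega$. For (a), take $\sigma$ empty and apply Lemma \ref{lem:vv}. For (b), let $C$ check that $\omega$ is a non-decreasing pair of primes with product $\sigma$. This circuit has polynomial size because primality is decidable in polynomial time \cite{aks}.
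\end{proof}

Part (b) places no limit on the offline design effort. It applies to any KKL filter and learned decoder whose online execution takes polynomially many bit operations.

\begin{remark}
A single quadratic output suffices if distinguishability is required only on an invariant set, as in \cite{dinhtran}. Write the components of \eqref{eq:Q} as $Q_j=A_jB_j+C_j$, $j=1,\ldots,J$, where $A_j,B_j$ are entries of $W$ or zero and $C_j$ is affine. Add three cyclic shift registers of length $J$, initialized at $\alpha_j=A_j(W)$, $\alpha_j'=B_j(W)$ and $\zeta=e_1$. The first two shift left and the third shifts right. The output
\[
h=\alpha_1\alpha_1'+\textstyle\sum_j\zeta_jC_j(W)+16\zeta_1
\]
repeats the list $Q_1+16,Q_2,\ldots,Q_J$. Take $m=J$ and two states reachable with $W$ in the cube. If they have the same $\zeta$, their distance is that of their matrices, and \eqref{eq:Qinj} applies. Otherwise their distance lies in $[1,2]$, and that of their images under $\OO$ lies in $[4,28]$ because $|Q_j|\leq6$. So $\OO$ is bi-Lipschitz on this set with constants $1/50$ and $28$, and both reductions go through.
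\end{remark}

\section{An Illustrative Example}
Some values of the limiting gain $G_q$ are listed below.
\begin{center}
\begin{tabular}{c|cccc}
 &$q=1$&$q=2$&$q=3$&$q=4$\\\hline
$\kappa=2$&$2$&$4/3$&$6/5$&$8/7$\\
$\kappa=3$&$\infty$&$2$&$3/2$&$4/3$\\
$\kappa=6$&$\infty$&$\infty$&$6$&$8/3$
\end{tabular}
\end{center}

Consider the class with $n=50$, $m=100$, $L=1.2$, $\kappa=2$ and $c_o=1$, and let $\delta>0$. For $q=1$ we have $\theta=3/4$. With $\nu=10$, the observer makes $100\,001$ evaluations per sample. By \eqref{eq:gain}, its asymptotic half-width is below $2.03\,\delta$ for every system in the class.

Theorem \ref{th:periodic} with $q=1$ and $r=2\delta$ shows that guaranteeing a half-width below $2\delta$, even at a single time, takes at least $2^{49}-1\approx5.6\cdot10^{14}$ evaluations. Each sweep with $q=2$ costs $10^4\cdot2^{49}$ evaluations, and repeated sweeps bring the guarantee arbitrarily close to $4\delta/3$. Going below that value takes at least $3^{49}-2^{49}\approx2.4\cdot10^{23}$ evaluations.

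\section{Conclusion}
For systems with a globally bi-Lipschitz distinguishability map in the $\infty$-norm, we have found the high-dimensional limit of the best worst-case width as a function of the evaluation budget, and a KKL-based interval observer that attains it. Under standard complexity hypotheses, hardness persists for explicit models, including quadratic ones. The gain in the transition ranges, where $N$ lies between the orders $q^n$ and $nq^n$, is not determined here. The corresponding laws with process disturbances, or with a bound on second derivatives, also remain to be found.

\appendix
We prove \eqref{eq:Qinj} for the map \eqref{eq:Q}. The norm of a matrix is here its largest entry in modulus. Suppose that $W\neq W'$ and $\|Q(W)-Q(W')\|=\varepsilon\|W-W'\|$ with $\varepsilon<1/50$. We construct two accepted pairs with the same $\sigma$.

Let $U=(W+W')/2$ and $V=(W-W')/\|W-W'\|$. Then $V$ is symmetric with zero diagonal and entries in $[-1,1]$. After exchanging $W$ and $W'$ if needed, $V_{ab}=1$ for some $a\neq b$. From \eqref{eq:Qa},
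\begin{equation}\label{eq:lin}
|U_{ij}V_{jk}+V_{ij}U_{jk}-V_{ik}|\leq\varepsilon\qquad\forall i,j,k.
\end{equation}
Put $p_i=V_{ib}$ and $t_i=V_{ia}$. The triple $(a,b,a)$ in \eqref{eq:lin} gives $|U_{ab}|\leq\varepsilon/2$. The triples $(i,a,b)$ and $(i,b,a)$ then give
\[
|U_{ia}-p_i|\leq3\varepsilon/2,\qquad|U_{ib}-t_i|\leq3\varepsilon/2.
\]
Substituting these in the triples $(a,i,b)$ and $(i,a,k)$,
\begin{equation}\label{eq:pt}
|p_i^2+t_i^2-1|\leq4\varepsilon,\quad|p_it_k+t_ip_k-V_{ik}|\leq4\varepsilon.
\end{equation}
Taking $k=i$ yields $|2p_it_i|\leq4\varepsilon$, so $|(p_i\pm t_i)^2-1|\leq8\varepsilon$. Hence $p_i\pm t_i$ is within $8\varepsilon$ of its sign $s_i^\pm\in\{-1,1\}$.

By \eqref{eq:Qb} with $j=b$ and $j=a$, each equation satisfies $|\varphi^\top p|\leq\varepsilon$ and $|\varphi^\top t|\leq\varepsilon$. Therefore
\[
|\varphi^\top s^\pm|\leq2\varepsilon+6\cdot8\varepsilon<1.
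\]
The left side is an integer, so it vanishes. Thus $\xi^\pm=s_0^\pm s^\pm$ are sign solutions with $\xi_0^\pm=1$.

Let $i$ be a bit of $\sigma$. Then $|V_{0i}|\leq\varepsilon$ by \eqref{eq:Qc}, and \eqref{eq:pt} gives $|p_0t_i+t_0p_i|\leq5\varepsilon$. The products $(p_0+t_0)(p_i+t_i)$ and $(p_0-t_0)(p_i-t_i)$ thus differ by at most $10\varepsilon<0.2$. Each has modulus at least $(1-8\varepsilon)^2>0.7$. They have the same sign, which means $\xi_i^+=\xi_i^-$.

The two solutions therefore have the same $\sigma$, and so $\xi^+=\xi^-$ by the hypothesis on $C$. However, $(p_a,t_a)=(1,0)$ and $(p_b,t_b)=(0,1)$ give $\xi_a^+\xi_b^+=1$ and $\xi_a^-\xi_b^-=-1$. This contradiction proves \eqref{eq:Qinj}.

\end{document}
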